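# How many periods can a detrending method remove? Sharp thresholds for periodic trends of unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Höll, Kiyono and Kantz describe a detrending method by a matrix of weights which obeys two principles: the fluctuation function has the scaling exponent $\alpha$ of the noise, and its estimator is unbiased. We ask how many periodic trends one such matrix can remove. The trends have arbitrary shape and amplitude and unknown integer periods up to $P$, the segment length $s$ tends to infinity, and the noise has a power-law spectrum at low frequencies. We prove that positive semidefinite weights obeying both principles exist if and only if $\limsup P/\sqrt s<\pi/\sqrt3$. The whole range is reached by detrended fluctuation analysis (DFA) of order $q\ge1$ when all periods up to $P$ are added to the local fit. If $0<\alpha<q+1$ and $P/\sqrt s\to\theta$, this multiplies the squared fluctuation function asymptotically by $\kappa(\theta)^{2\alpha+1}$, where $\kappa$ depends neither on $q$ nor on the noise. The function $\kappa$ equals one up to $\theta=1$, has a third-order transition there, and vanishes at $\pi/\sqrt3$ like the inverse square root of a logarithm. We also find the order of magnitude of the fluctuation function throughout the critical region.

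## I. Introduction

Records in which one looks for long-range correlations often contain cycles as well as slow drifts. Detrended fluctuation analysis (DFA) [1,2] and detrending moving average [3] eliminate polynomial drifts exactly. Höll, Kiyono and Kantz [4] showed that both are instances of one construction. A quadratic form with weights $L(i,j,s)$ is evaluated in segments of length $s$, and the weights must give the right scaling exponent (L1) and an unbiased estimator (L2). They suggest that this framework may lead to methods for periodic components.

Earlier work falls into three groups. 1) The scaling law of DFA is established for power-law noise with polynomial trends [5–7]. 2) Sinusoidal trends are known to produce spurious crossovers [2,8]. 3) These can be reduced by spectral filtering, by singular value decomposition, or by varying the order of the fit [9–11]. Such remedies are approximate, or they first locate the cycle in the data. We know of no study of what the two principles themselves allow.

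We therefore ask the following question. *For how large a bound $P$ can one choice of weights be exactly unbiased for all periodic trends with periods up to $P$, and still have the right exponent?*

These trends span a space of dimension about $3P^2/\pi^2$, known in signal processing as the Farey dictionary [12]. Hence $P$ cannot be much larger than $\pi\sqrt{s/3}$. This count does not tell us whether the remaining degrees of freedom can see the low frequencies on which (L1) depends. We show that they can. The fit may use any fixed fraction below one of the degrees of freedom without changing the exponent. It may use the fraction $3/\pi^2$, and no more, without changing even the prefactor.

The closest mathematical results concern Farey fractions. The Gram matrix of the corresponding exponentials has its eigenvalues in $[s-P^2,s+P^2]$ [13], which gives no lower bound for $s<P^2$. Boca and Radziwiłł [14] found the limiting eigenvalue distribution for $s\asymp P^2$, whereas we need local information at frequency zero. Amoroso [15] related the size of the polynomial with zeros at the Farey points to the prime number theorem. We prove the estimates for this polynomial that we need. Our use of an obstacle problem, of Paley–Wiener limits and of a $\bar\partial$-correction follows ideas from the theory of weighted polynomials [16–18].

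Sec. II introduces the setting and Sec. III states the results. Sec. IV passes to the frequency domain. Sec. V treats DFA with a periodic fit and Sec. VI general weights. The longer derivations are in the appendices.

## II. Basics and motivation

### A. Noise and weights

Let $x(t)=\epsilon(t)+m(t)$ be the sum of a noise and a trend, with profile $y(t)=\sum_{i=1}^t x(i)$. Fix an order $q\ge1$. We call the noise *admissible* if it has zero mean and finite variance, and its $q$-th differences are weakly stationary with spectral density $|2\sin\pi\xi|^{2q}S(\xi)$ on $|\xi|\le1/2$. Here $S$ is bounded outside every neighbourhood of zero, and
$$S(\xi)\sim S_0|\xi|^{1-2\alpha}\quad(\xi\to0),\qquad S_0>0,\quad 0<\alpha<q+1. \tag{1}$$
This includes white noise, stationary AR(1) processes, fractional Gaussian noise and fractional Brownian motion.

The segments are $[1+d_\nu,s+d_\nu]$ with $d_1=0$. Following [4], real symmetric weights define
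$$f_\nu^2(s)=\sum_{i,j=1}^s x(i+d_\nu)x(j+d_\nu)L(i,j,s),\qquad F^2(s)=\sum_{i,j=1}^s\langle\epsilon(i)\epsilon(j)\rangle L(i,j,s).$$
We use the two principles in the following form.

- **(L1)** $F^2(s)/s^{2\alpha}$ tends to a positive finite limit.
- **(L2)** The average of $f_\nu^2(s)$ over $\nu=1,\dots,K$ has mean $F^2(s)$, for every $K\ge1$.

We call the weights *nonnegative* if the matrix $L$ is positive semidefinite, so that $f_\nu^2\ge0$ for all data. They are *factorisable* if $L(i,j,s)=l(i,s)l(j,s)$.

The letters $c,C$ denote positive constants which do not depend on $s$ or $P$. The sign $\asymp$ means that a ratio lies between two such constants, and $\sim$ means that it tends to one. We write $e(\xi)=e^{2\pi\mathrm i\xi}$ and $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$.

### B. Periodic trends of unknown period

Let $\mathcal M_{q,P}$ consist of all sums of a polynomial of degree below $q$ and of periodic sequences with integer periods at most $P$. Let $\mathcal F$ be the set of fractions in $(0,1)$ with denominator at most $P$. With Euler's function $\varphi$, it has $\Phi(P)-1$ elements, where
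$$\Phi(X)=\sum_{b\le X}\varphi(b)\sim 3X^2/\pi^2 .$$
The profiles of these trends lie in the span of $1,t,\dots,t^q$ and $e(rt)$, $r\in\mathcal F$. We call this span the *fit space*. It is invariant under shifts. In a segment it leaves
$$n=s-\Phi(P)-q$$
degrees of freedom if this number is positive, and none otherwise.

### C. DFA with periodic fit

In every segment we subtract from the profile its least-squares fit from the fit space, and let $f_\nu^2$ be the mean squared residual. If $w_1,\dots,w_n$ is a real orthonormal basis of the orthogonal complement of the fit space, then
$$f_\nu^2(s)=\frac1s\sum_{j=1}^n\Big(\sum_{t=1}^s w_j(t)\,y(t+d_\nu)\Big)^2 . \tag{2}$$
We denote the fluctuation function by $F^2_{q,P}(s)$. The case $P=1$ is ordinary DFA$q$, and $F^2_{q,P}(s)$ is nonincreasing in $P$.

## III. Main results

Put $\theta_c=\pi/\sqrt3\approx1.814$.

**(R1) Exact cost of periodic detrending.** *There is a function $\kappa$ with the following property. For every $q\ge1$ and every admissible noise, if $s\to\infty$ and $P/\sqrt s\to\theta\in[0,\infty)$, then*
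$$\frac{F^2_{q,P}(s)}{F^2_{q,1}(s)}\longrightarrow\kappa(\theta)^{2\alpha+1}.$$
*We have $\kappa=1$ for $\theta\le1$, $0<\kappa<1$ for $1<\theta<\theta_c$, and $\kappa=0$ for $\theta\ge\theta_c$. Moreover,*
$$1-\kappa(\theta)\sim\tfrac{8}{27}(\theta-1)^3\quad(\theta\downarrow1),\qquad \kappa(\theta)\asymp|\log(\theta_c-\theta)|^{-1/2}\quad(\theta\uparrow\theta_c). \tag{3}$$

**(R2) Critical region.** *Fix $q\ge1$ and an admissible noise. For all large $P$, uniformly in $s\le P^2$ with $n\ge1$,*
$$F^2_{q,P}(s)\asymp\frac{\sigma^{2\alpha+1}}{s},\qquad \sigma^2=P^3\min\Big\{n,\ \frac{P}{\log(eP^2/n)}\Big\}.$$

**(R3) Limit for all detrending methods.** *Fix $q\ge1$ and a function $P(s)\ge1$. Nonnegative weights which obey (L1) and (L2) for all admissible noises and all trends in $\mathcal M_{q,P(s)}$ exist if and only if*
$$\limsup_{s\to\infty}P(s)/\sqrt s<\theta_c .$$
*In that case they can be chosen factorisable. Necessity uses (L1) only for white noise and for one admissible noise with $\alpha>1/2$.*

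For a given large $P$, the curve $F^2_{q,P}(s)$ thus starts at $s\approx0.304P^2$ and joins the DFA curve of the trend-free noise at $s\approx P^2$. Having some degrees of freedom left is not enough for (L1). If $n\ge1$ stays bounded, then (R2) gives $F^2_{q,P}(s)\asymp s^{(6\alpha-1)/4}$.

## IV. Frequency representation

### A. Response function

Let $\mathcal T_s$ be the space of functions $\hat w(\xi)=\sum_{t=1}^s w(t)\,e\big((t-\frac{s+1}2)\xi\big)$ with $w\in\mathbb C^s$, and with the norm of $L^2[-\frac12,\frac12]$. Define the *Farey product*
$$A(\xi)=\prod_{r\in\mathcal F}\frac{\sin\pi(r-\xi)}{\sin\pi r}.$$
For $n\ge1$, the elements of $\mathcal T_s$ which vanish on $\mathcal F$ form the space $V=A\,\mathcal T_{n+q+1}$. The $\hat w_j$ are an orthonormal basis of its subspace $V_q=A\sin^{q+1}(\pi\xi)\,\mathcal T_n$.

If $\hat w\in V_q$, then $\sum_t w(t)y(t+d)=\sum_i l(i)x(i+d)$, where $l(i)=\sum_{t\ge i}w(t)$ and $|\hat l|=|\hat w|/|2\sin\pi\xi|$. The trend drops out of this sum. Whenever $\hat l$ vanishes to order $q$ at zero, the noise contributes the variance $\int|\hat l|^2S$, for every shift $d$. Hence Eq. (2) has nonnegative weights, obeys (L2), and gives
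$$F^2_{q,P}(s)=\frac1s\int_{-1/2}^{1/2}\frac{\mathcal R(\xi)S(\xi)}{4\sin^2\pi\xi}\,d\xi,\qquad \mathcal R(\xi)=\sum_j|\hat w_j(\xi)|^2=\max_{0\ne Q\in V_q}\frac{|Q(\xi)|^2}{\|Q\|^2}. \tag{4}$$
The response $\mathcal R(\xi)$ is the squared distance of the vector $(e(t\xi))_t$ from the fit space. Comparison with zero and with a Taylor polynomial gives the first of the relations
$$\mathcal R(\xi)\le Cs\min(1,|s\xi|^{2q+2}),\qquad \int_{-1/2}^{1/2}\mathcal R=n. \tag{5}$$

### B. The Farey product

Write $z=u+\mathrm iv$. Let $M(X)=\sum_{j\le X}\mu(j)$, where $\mu$ is the Möbius function, and put
$$G(z)=-\int_0^1M(1/\lambda)\log|\operatorname{sinc}\lambda z|\,d\lambda .$$
We say that a function has *line density* $\omega$ if its distributional Laplacian is the measure $2\pi\omega(u)\,du$ on the real axis. For example, $\pi|v|$ has line density one. Appendix A proves the following, for large $P$.

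- **(A1)** $G$ is continuous and even in $u$ and $v$, and $G+3|v|/\pi$ is bounded. Its line density is $-\Phi(|u|)/u^2$, which vanishes for $|u|<1$. On the real axis, $G$ is convex in $(-1,1)$, $G(0)=0$, and $G(u)\ge c\min(u^2,1)$.
- **(A2)** $P^{-1}\log|A(z/P)|\to-G(z)$ locally uniformly off the rays $\{v=0,\ |u|\ge1\}$. On bounded real intervals it is uniformly at most $-G(u)+o(1)$.
- **(A3)** $|A(\xi)|\le\exp(-c\min(P^3\xi^2,P))$ for real $|\xi|\le1/2$.
- **(A4)** $\big|\log|A(\xi)|\big|\le CP^3|\xi|^2$ for complex $|\xi|\le1/(2P)$, and $|A(\xi)|\ge e^{-CP}$ for $|\operatorname{Im}\xi|=1/P$.

Property (A3) explains why the dimension count is sharp. The factor which (L2) forces on every filter is largest at frequency zero, where (L1) needs the filter to be large.

### C. A half-disc estimate

We use standard facts on subharmonic functions [19,20], one of them twice. Let $Q$ be entire, with $\log|Q|\le\tau|\operatorname{Im}\xi|+E$ on the circle $|\xi|=r_0$, where $\tau,E\ge0$. For $|\xi|\le r_0/2$ and $b=|\operatorname{Im}\xi|>0$,
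$$\log|Q(\xi)|\le\Big(\tau+\frac{CE}{r_0}\Big)b+\frac1\pi\int_{-r_0}^{r_0}\frac{b\,\log^+|Q(\xi')|}{|\xi-\xi'|^2}\,d\xi'. \tag{6}$$
This is the maximum principle in a half-disc, whose arc has harmonic measure at most $Cb/r_0$ at $\xi$.

## V. Scaling of the fluctuation function

### A. Order of magnitude

We first prove (R2). Put
$$\Lambda=\log(eP^2/n),\qquad k=\min(n,P/\Lambda),\qquad a=k/\sigma .$$
Then $\sigma^2=kP^3$, $P^3a^2=k$, $P^{3/2}\le\sigma\le P^2$ and $1/\sigma\le a\le1/P$. Appendix B shows that every $Q\in V$ which vanishes to order $j\le q+1$ at zero satisfies
$$|Q(\xi)|^2\le C\sigma\min(1,|\sigma\xi|^{2j})\,\|Q\|^2\qquad(-a/8\le\xi\le a/8). \tag{7}$$
Appendix C shows that
$$\mathcal R(\xi)\ge c\sigma\qquad(1/\sigma\le\xi\le2/\sigma). \tag{8}$$

Eqs. (1), (4) and (8) give the lower bound. For the upper bound we use $S/\sin^2\pi\xi\le C|\xi|^{-2\alpha-1}$. By Eq. (7), the range $|\xi|\le a/8$ contributes at most $C\sigma^{2\alpha+1}$ to the integral in Eq. (4). The rest is controlled by Eq. (5). If $k=n$, it is at most $Cna^{-2\alpha-1}\le C\sigma^{2\alpha+1}$. If $k=P/\Lambda$, then $s\le\sigma\sqrt\Lambda$, and the rest is at most
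$$Csa^{-2\alpha}\le C\sqrt\Lambda\,k^{-2\alpha}\sigma^{2\alpha+1}\le C\sigma^{2\alpha+1},$$
because $\Lambda\le\log(eP^2)$. This proves (R2).

### B. Definition of $\kappa$

Fix $0<\theta<\theta_c$. In this subsection, the next one and Appendix D, constants may depend on $\theta$. Put
$$\beta=\theta^{-2}-3/\pi^2>0,\qquad \Gamma(z)=G(z)+\pi|v|/\theta^2 .$$
By (A1), $\Gamma-\pi\beta|v|$ is bounded, and $\Gamma\ge0$ by the maximum principle. Let $h$ be the largest subharmonic function on $\mathbb C$ with $h\le\Gamma$. It exists because $\Gamma$ is continuous. It is even in $v$, and Poisson modification shows that it is harmonic for $v\neq0$.

We claim that $h$ touches $\Gamma$ on a real interval around zero. For small real $u_0$ there are small $c_0,u_1$ such that
$$h_0(z)=c_0+\beta\log|\operatorname{sinc}(z-u_1)|$$
has the same value and slope at $u_0$ as $G$. On $[-\frac12,\frac12]$ we have $h_0\le G$, since $h_0$ is concave and $G$ is convex. On the rest of the real axis, $h_0\le c_0\le G$ by (A1). As $h_0-\Gamma$ is bounded above, the maximum principle in each half-plane gives $h_0\le\Gamma$. Thus $h_0\le h\le\Gamma$, and $h(z)-G(z)\to0$ as $z\to u_0$.

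Schwarz reflection of $h-G$ now shows that $h$ is continuous near zero and that
$$h(z)=G(z)+\frac{\pi|v|}{\theta^2}\big(\kappa+O(|z|)\big) \tag{9}$$
for some number $\kappa$. This defines $\kappa(\theta)$. From $0\le h\le\Gamma$ we get $0\le\kappa\le1$.

### C. Limit of the response function

Let $P/\sqrt s\to\theta$. Let $\mathcal B_\kappa$ be the space of entire functions of exponential type at most $\pi\kappa$ which are square integrable on $\mathbb R$ and vanish to order $q+1$ at zero. We show that $V_q$, seen at the scale $\xi=\eta/s$, converges to $\mathcal B_\kappa$.

Take $Q_s\in V_q$ with $\|Q_s\|^2=1/s$. Then $|Q_s(\xi)|\le e^{\pi s|\operatorname{Im}\xi|}$, so the functions $Q_s(\eta/s)$ form a normal family. Consider the subharmonic functions
$$h_s(z)=P^{-1}\log|Q_s(z/P)/A(z/P)| .$$
By (A2), $h_s\le\Gamma+o(1)$ locally uniformly off the real axis. By (A4), $h_s\le C$ on the lines $|v|=1$, and hence between them, since $h_s$ is periodic. The upper regularisation of $\limsup h_s$ is therefore subharmonic or identically $-\infty$. It is at most $\Gamma$ off the real axis, hence everywhere, and so it is at most $h$. Hartogs' lemma gives $h_s\le h+o(1)$ uniformly near zero.

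Let $\kappa'>\kappa$. By Eq. (9) and (A2), for a small fixed $r_1$,
$$\log|Q_s(\xi)|\le\pi\kappa's|\operatorname{Im}\xi|+o(P)\qquad(|\xi|\le r_1/P).$$
On the real axis $|Q_s|\le1$. Eq. (6) therefore improves this bound to $(\pi\kappa'+o(1))s|\operatorname{Im}\xi|$ in the disc of half the radius. Every limit of $Q_s(\eta/s)$ thus belongs to $\mathcal B_\kappa$, and by Fatou's lemma its $L^2$ norm is at most one.

Conversely, for $0<\kappa'<\kappa$ and $\psi\in\mathcal B_{\kappa'}$, Appendix D constructs $Q_s\in V_q$ with
$$Q_s(\eta/s)\to\psi(\eta)\quad(\eta\in\mathbb R),\qquad s\|Q_s\|^2\to\int_{\mathbb R}|\psi|^2. \tag{10}$$

Let $\mathcal R_q(\eta)$ be the maximum of $|\psi(\eta)|^2$ over the unit ball of $\mathcal B_1$. By the Paley–Wiener theorem, it is the squared distance in $L^2[-\frac12,\frac12]$ of $\tau\mapsto e(\eta\tau)$ from the polynomials of degree at most $q$. In particular it is continuous. The two statements above, a rescaling and Eq. (4) give
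$$\mathcal R(\eta/s)/s\to\kappa\,\mathcal R_q(\kappa\eta).$$
For $P=1$, Riemann sums give the same limit with $\kappa=1$. Eq. (5) allows dominated convergence in Eq. (4), so that
$$\frac{F^2_{q,P}(s)}{s^{2\alpha}}\to\kappa^{2\alpha+1}\,\frac{S_0}{4\pi^2}\int_{\mathbb R}\frac{\mathcal R_q(\eta)}{|\eta|^{2\alpha+1}}\,d\eta .$$
The integral is finite and positive. This proves the limit in (R1) for $0<\theta<\theta_c$.

### D. The three regimes

The line density of $\Gamma$ is $\theta^{-2}-\Phi(|u|)/u^2$. For $u\ge1$ we have $\Phi(u)\le u(u+1)/2\le u^2$, and $\Phi=1$ on $[1,2)$. Hence $\Gamma$ is subharmonic exactly when $\theta\le1$. In that case $h=\Gamma$ and $\kappa=1$.

For $1<\theta<\theta_c$, the function $\Gamma-h$ is positive and harmonic in the upper half-plane. Harnack's inequality gives $(\Gamma-h)(\mathrm iv)\ge cv$ for $v\le1$, so $\kappa<1$. In this range $n/P^2\to\beta$. Comparison with (R2), whose constants do not depend on $\theta$, gives
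$$\kappa(\theta)\asymp\lim\sigma/s=\theta^2\big(\log(e/\beta)\big)^{-1/2}. \tag{11}$$
This proves positivity and the second relation in Eq. (3). The first is derived in Appendix E. The cases $\theta=0$ and $\theta\ge\theta_c$ follow from monotonicity in $P$, which completes (R1).

## VI. General weights

### A. Factorisable weights below the threshold

Suppose that $\limsup P(s)/\sqrt s<\theta<\theta_c$. It suffices to treat $P=\lfloor\theta\sqrt s\rfloor$, with $L=0$ for finitely many $s$. Choose $0<\kappa'<\kappa(\theta)$ and a nonzero $\psi\in\mathcal B_{\kappa'}$ which is the Fourier transform of a real function. Write $Q_s=\hat w$ in Eq. (10). Replacing $w$ by its real part preserves membership in $V_q$, the pointwise limit, and the bound $\|Q_s\|^2\le C/s$.

Then $f_\nu^2=(\sum_t w(t)y(t+d_\nu))^2$ has factorisable weights and obeys (L2). Since $|Q_s|^2\le\mathcal R\|Q_s\|^2$, Eq. (5) again allows dominated convergence:
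$$F^2(s)/s^{2\alpha}\to\frac{S_0}{4\pi^2}\int_{\mathbb R}|\psi(\eta)|^2|\eta|^{-2\alpha-1}d\eta\in(0,\infty).$$
This is (L1).

### B. No nonnegative weights at or above the threshold

Suppose that $\limsup P(s)/\sqrt s\ge\theta_c$, and fix $\theta\in(1,\theta_c)$. For infinitely many $s$, (L2) then holds with $P=\lfloor\theta\sqrt s\rfloor$. Write $L=\sum_j l_jl_j^{\mathsf T}$. The bias in the first segment is $\sum_j(\sum_i l_j(i)m(i))^2$, so each $l_j$ annihilates all trends. Hence $\hat l_j\in V$, and $\hat l_j$ vanishes to order $q$ at zero.

For white noise of unit variance, $F^2_{\rm WN}(s)=\sum_j\|\hat l_j\|^2$. Now take an admissible noise with $\alpha>1/2$. We use Eq. (7) for $|\xi|\le1/(8\sigma)$, and $S\le C\sigma^{2\alpha-1}$ elsewhere. This gives
$$F^2(s)=\sum_j\int|\hat l_j|^2S\le C\sigma^{2\alpha-1}F^2_{\rm WN}(s).$$
If (L1) holds for both noises, then $\lim\sigma/s$ is bounded below independently of $\theta$. This contradicts Eq. (11) as $\theta\uparrow\theta_c$, and (R3) follows.

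Dropping nonnegativity cannot increase the constant $\theta_c$. If $\Phi(P)\ge s$, every vector of length $s$ is part of a trend in $\mathcal M_{q,P}$, so (L2) forces $L=0$.

## VII. Summary

The two principles of [4] allow a single method to remove all integer periods up to any fixed fraction below one of $\pi\sqrt{s/3}$, and this bound is sharp. Least-squares fitting reaches it. For $P\le\sqrt s$ it leaves the DFA fluctuation function asymptotically unchanged. Between the two thresholds, the expected residual sum of squares is asymptotically that of ordinary DFA in a segment of length $\kappa s$, for every order and every admissible noise.

These statements concern exact removal, integer periods and the mean of the estimator. We have not studied its variance, or the approximate removal of trends with bounded amplitude.

## Appendix A: Properties of the Farey product

### 1. The function $G$

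We have
$$G(z)=\sum_{j\ge1}\frac{\mu(j)}jG_1(z/j),\qquad G_1(z)=-\int_0^1\log|\operatorname{sinc}\lambda z|\,d\lambda .$$
The function $G_1$ is continuous and is $O(|z|^2)$ at zero, so $G$ is continuous. The zeros of $\operatorname{sinc}\lambda z$ are $j/\lambda$ with $j\ne0$. Substituting $u=j/\lambda$ gives the line density $-u^{-2}\sum_{j\le|u|}jM(|u|/j)=-\Phi(|u|)/u^2$. For $|u|\le1$,
$$G_1(u)=\sum_{j\ge1}\frac{\zeta(2j)\,u^{2j}}{j(2j+1)},\qquad G(u)=\sum_{j\ge1}\frac{\zeta(2j)}{\zeta(2j+1)}\frac{u^{2j}}{j(2j+1)} .$$
Thus $G$ is convex and at least $cu^2$ there.

For all $u>0$,
$$G_1(u)=\log(2\pi u)-1+\frac{\mathrm{Cl}_2(2\pi u)}{2\pi u},$$
where Clausen's function satisfies $|\mathrm{Cl}_2|<1.02$. With Euler's constant $\gamma$, put $u_*=e^{1+\gamma}/2\pi\in(0.770,0.771)$. For $u\ge u_*$ let $X=u/u_*$ and $N=\lfloor X\rfloor$.

Write $\mathcal H(Y)=\sum_{j\le Y}1/j$. For integers $Y$, the difference $\mathcal H(Y)-\log Y-\gamma$ lies between $\frac1{2Y}-\frac1{12Y^2}$ and $\frac1{2Y}$. Hence its modulus is at most $13/(24Y)$ for all real $Y\ge1$. For $j\le N$ it follows that
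$$|G_1(u/j)-\mathcal H(X/j)|\le\Big(\frac{13}{24}+\frac{1.02}{2\pi u_*}\Big)\frac jX\le0.76\,\frac jX .$$
The power series and $G_1(1)=\log2\pi-1$ give
$$G_1(u_*)\le\frac{\pi^2}{18}u_*^2+\Big(\log2\pi-1-\frac{\pi^2}{18}\Big)u_*^4<0.44 .$$
Therefore $0\le G_1(u/j)\le0.44(X/j)^2$ for $j>N$. Möbius inversion gives $\sum_{j\le N}\mu(j)\mathcal H(X/j)/j=1$, and convexity gives $\sum_{j>N}j^{-3}\le\frac12(N+\frac12)^{-2}$. Altogether,
$$|G(u)-1|\le0.76\,\frac NX+0.22\,\frac{X^2}{(N+\frac12)^2}\le0.98 .$$
The last step holds at $X=N$ and at $X=N+1$, and in between by convexity. So $c\min(u^2,1)\le G(u)\le C$ on the real axis.

### 2. The product near zero

Euler's sine product gives $A(\xi)=\prod_r(1-\xi^2/r^2)$, where $r$ runs over the positive elements of $\mathcal F+\mathbb Z$. All of them are at least $1/P$, and
$$\sum_{b=2}^Pb^2\le\sum_r r^{-2}\le\zeta(2)\sum_{b=2}^Pb^2 .$$
This proves (A3) for $|\xi|\le1/(2P)$, and the first half of (A4).

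### 3. The scaling limit

The prime number theorem with its classical error term [21] gives $\prod_{r\in\mathcal F}2\sin\pi r=\operatorname{lcm}(1,\dots,P)=e^{P+o(P)}$, and
$$|M(1/\lambda)|\le\frac{C}{\lambda\log^3(e^3/\lambda)}\qquad(0<\lambda\le1). \tag{12}$$
The right-hand side is decreasing, and it stays integrable after multiplication by $|\log\lambda|$. Möbius inversion gives
$$\prod_{r\in\mathcal F\cup\{0\}}|1-e(\xi-r)|=\prod_{d\le P}|1-e(d\xi)|^{M(P/d)}.$$
Hence, uniformly in $u$ and locally uniformly in $v>0$,
$$\frac1P\log|A(z/P)|=\frac{3v}\pi-1+g_P(z)+o(1),\qquad g_P(z)=\frac1P\sum_{d\le P}M(P/d)\log|1-e(dz/P)| . \tag{13}$$
By Eq. (12), the $g_P$ are uniformly bounded on each half-plane $v\ge\delta>0$. This completes (A4). As Riemann sums they converge locally uniformly to
$$g(z)=\int_0^1M(1/\lambda)\log|1-e(\lambda z)|\,d\lambda .$$

For $p>1$ we have $\int_0^1M(1/\lambda)\lambda^{p-1}d\lambda=1/(p\zeta(p))$. By Eq. (12), the integrals of $M(1/\lambda)$ against $1$, $\log\lambda$ and $\lambda$ are therefore $0$, $1$ and $3/\pi^2$. Inserting $\log|\operatorname{sinc}\lambda z|=\pi\lambda v+\log|1-e(\lambda z)|-\log|2\pi\lambda z|$ yields
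$$G=1-g-3v/\pi\qquad(v>0).$$
This proves (A2) off the real axis. In the unit disc, the functions $P^{-1}\log|A(z/P)|$ are harmonic and, by the sine product, locally bounded. So they converge there too.

Since $|A(\xi)|$ increases with $|\operatorname{Im}\xi|$, we have $P^{-1}\log|A(u/P)|\le-G(u+\mathrm i\delta)+o(1)$. Letting $\delta\to0$ completes (A2). The same monotonicity gives $G(u+\mathrm i)\le G(u+\mathrm iv)\le G(u)$ for $0\le v\le1$. Thus $g$ is bounded, which completes (A1). Its boundary values are $1-G\le1$, so $g\le1$ everywhere.

### 4. The product away from zero

It remains to show that $\limsup P^{-1}\log|A(\xi_P)|\le-c$ whenever $1/(2P)\le|\xi_P|\le1/2$. If $P\xi_P$ is bounded, this follows from (A1) and (A2). So let $P|\xi_P|\to\infty$.

Let $u_j$ be $jP\xi_P$ reduced modulo $P$ to $[-P/2,P/2)$. Along a subsequence, every $u_j$ converges in $[-\infty,\infty]$. The integers $j$ with a finite limit form a subgroup $b\mathbb Z$ with $b\ne1$. Expanding the logarithm gives
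$$g_P(P\xi_P+\mathrm i\delta)=-\operatorname{Re}\sum_{j\ge1}\frac1{jP}\sum_{d\le P}M(P/d)\,e\big(d(u_j+\mathrm ij\delta)/P\big),$$
and Eq. (12) allows us to take the limit term by term in $j$.

A term with $|u_j|\to\infty$ tends to zero. Indeed, the part $d\le\varepsilon P$ is small by Eq. (12), and the rest of the inner sum consists of boundedly many geometric sums of size $O(P/|u_j|)$. The limit is therefore zero if $b=0$. If $b\ge2$ and $u_b\to u$, then $u_{jb}\to ju$, and the limit is $g(u+\mathrm ib\delta)/b\le1/2$.

By Eq. (13) and monotonicity in $\operatorname{Im}\xi$, we get $\limsup P^{-1}\log|A(\xi_P)|\le3\delta/\pi-1/2$. Taking $\delta=1/4$ proves (A3).

## Appendix B: Pointwise bound for filters

We prove Eq. (7). Let $\|Q\|^2=1/\sigma$ and $Q=AW$. We first show that $|Q|\le e^{Ck}$ on the disc $|\xi|\le a/2$. By (A4), $\big|\log|A|\big|\le Ck$ there, so it suffices to bound $W$.

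Cut $[-a/2,a/2]$ into $2N$ equal intervals. In every second one, choose a node $\xi_j$ with $|Q(\xi_j)|^2\le2N/(a\sigma)\le2N$. Then $|\xi_i-\xi_j|\ge|i-j|a/(2N)$. On the disc, the Lagrange basis polynomials are thus bounded by
$$\frac{(2N)^{N-1}}{(j-1)!\,(N-j)!}\le C^N .$$
A bound $C^N$ also holds when each difference is replaced by the sine of $\pi$ times that difference. For $N\le Ck$, both interpolants of $W$ are therefore bounded by $e^{Ck}$.

If $k=n$, take $N=n+q+1$. The trigonometric interpolant is then $W$ itself.

If $k=P/\Lambda$, note that $|Q|\le e^{CP}$ on the line $\operatorname{Im}\xi=1/P$, because $s\le P^2$. By (A4), a bound of the same form holds for $W$, and hence for its Fourier coefficients. So $|W|\le e^{CP}$ on the circle $|\xi|=6P/n$. By Hermite's remainder formula, $W$ differs on the disc from its algebraic interpolant by at most
$$2e^{CP}\big(n/(3P^2)\big)^N\le2e^{CP-N\Lambda}.$$
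A suitable $N=\lceil Ck\rceil$ makes this at most $2$.

Now apply Eq. (6) with $r_0=a/2$, $\tau=0$ and $E=Ck$, and use Jensen's inequality on the integral. For $|\xi|\le a/4$ this gives
$$\log|Q(\xi)|\le C\sigma b+\tfrac12\log\Big(1+\frac1{\pi\sigma b}\Big).$$
Averaging over circles of radius $1/(8\sigma)$ shows that $|Q|\le C$ wherever $|\xi|\le a/8$ and $|\operatorname{Im}\xi|\le1/\sigma$. This set contains the disc $|\xi|\le1/(8\sigma)$, on which the Schwarz lemma supplies the factor $|\sigma\xi|^j$. Eq. (7) follows.

## Appendix C: A concentrated filter

We prove Eq. (8). For real $X$ and $N\ge1$, the polynomial $p_N(X)=\prod_{j\le N}(1-X^2/j^2)$ satisfies
$$|p_N(X)|\le\frac{Ce^{10X^2/N}}{1+|X|},\qquad |p_N(X)|\le e^{2N}(1+X^2/N^2)^N. \tag{14}$$
The first bound follows from $|p_N|\le|\operatorname{sinc}X|e^{2X^2/N}$ for $|X|\le N/2$, and from $|p_N|\le e^{\pi|X|}$ otherwise. The second follows from $N!\ge(N/e)^N$.

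Let $\ell=\lceil n/P\rceil\le P$, so that $n/\Lambda\le\ell k\le2n$. For a small fixed $\varepsilon>0$, put
$$N=\lfloor\varepsilon k\rfloor,\qquad X=\varepsilon\sigma\,\frac{\sin\pi\ell\xi}{\pi\ell},\qquad Q=A(\xi)\sin^{q+1}(\pi\xi)\,p_N(X)^{q+2}.$$
Since $2N\ell(q+2)<n$, either $Q$ or $e(\xi/2)Q$ lies in $V_q$.

Suppose first that $N\ge1$. For $|\xi|\le1/(2P)$ we have $|X|\asymp\varepsilon\sigma|\xi|$ and $X^2/N\le2\varepsilon P^3\xi^2$. For all real $\xi$ we have $|X|/N\le\Lambda P^2/n\le e^{2\Lambda}$, and hence $|p_N(X)|^{q+2}\le e^{CN\Lambda}\le e^{C\varepsilon P}$. If $\varepsilon$ is small enough, Eq. (14) and (A3) give
$$|Q(\xi)|\le C|\xi|^{q+1}(1+\sigma|\xi|)^{-q-2}\qquad(|\xi|\le1/(2P)),$$
and $|Q|\le e^{-cP}$ on the rest of $[-\frac12,\frac12]$. If $N=0$, then $\sigma^2<P^3/\varepsilon$, and the same bounds follow from (A3) alone.

Consequently $\|Q\|^2\le C\sigma^{-2q-3}$. On $[1/\sigma,2/\sigma]$ we have $|X|\le2\varepsilon$, and $A\ge c$ by (A4). So $|Q|^2\ge c\sigma^{-2q-2}$ there, which gives Eq. (8).

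## Appendix D: Filters with a prescribed limit

We prove Eq. (10) with Hörmander's theorem [20, Theorem 4.4.2]. It states that if $\Omega$ is subharmonic on $\mathbb C$ and $\int|Y|^2e^{-\Omega}<\infty$, then $\bar\partial U=Y$ has a solution with
$$\int_{\mathbb C}|U|^2e^{-\Omega}(1+|z|^2)^{-2}\le\int_{\mathbb C}|Y|^2e^{-\Omega}.$$

Put $T(z)=\psi(sz/P)e^{-Pz^2}$ and $A_q(z)=A(z/P)\sin^{q+1}(\pi z/P)$. Then $T/A_q$ is holomorphic in the unit disc. On a small annulus $r_1/2\le|z|\le r_1$, (A2) gives
$$P^{-1}\log|T/A_q|\le G+\pi\kappa'|v|/\theta^2+v^2-u^2+o(1).$$
By Eq. (9) and $\kappa'<\kappa$, this is at most $h-|z|^2+o(1)$ if $r_1$ is small. Hence it is at most $(1-\varepsilon)h-3\delta$ for some fixed small $\varepsilon,\delta>0$ and all large $s$.

Let $0\le\chi\le1$ be smooth, equal to one for $|z|\le r_1/2$, and supported in $|z|<r_1$. Apply the theorem with $Y=(T/A_q)\bar\partial\chi$ and $\Omega=2(1-\varepsilon)Ph$. Let $D$ be the disc of a fixed radius $\varrho\le1$ about $z$. The Cauchy–Pompeiu formula gives $|U(z)|\le C_\varrho(\|U\|_{L^2(D)}+\sup_D|Y|)$. Since $h\le\Gamma$, we obtain
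$$|U(z)|\le C_\varrho(1+|z|^2)\exp\Big(P\big[(1-\varepsilon)\sup_D\Gamma-3\delta\big]\Big). \tag{15}$$
So $W=\chi T/A_q-U$ is entire, of exponential type at most $(1-\varepsilon)\pi\beta P$.

Put $B(z)=\operatorname{sinc}^P(\varepsilon\beta z/2)$. We claim that
$$|BA_qU|(u)\le Ce^{-\delta P}/(1+u^2)\qquad(u\in\mathbb R).$$
For $|u|$ beyond a large constant, this follows from $|A_q|\le1$, $|B|\le(C/|u|)^P$ and Eq. (15). On the remaining bounded interval, choose $\varrho$ so that $\sup_D\Gamma\le G(u)+\delta$, and use $|A_q|\le e^{P(\delta-G)}$ from (A2).

The function $Q_0(\xi)=(BA_qW)(P\xi)$ is integrable on $\mathbb R$. For large $s$ its type is at most
$$\pi(\Phi(P)+q)+\pi(1-\varepsilon/2)\beta P^2<\pi s .$$
By the Paley–Wiener theorem and Poisson summation,
$$Q_s(\xi)=\sum_{j\in\mathbb Z}(-1)^{j(s-1)}Q_0(\xi+j)$$
belongs to $\mathcal T_s$. Each term contains the factor $A_q(P\xi)$, and the series which remains after its removal converges locally uniformly on $\mathbb R$. Hence $Q_s\in V_q$. On $[-\frac12,\frac12]$,
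$$Q_s(\xi)=B(P\xi)\chi(P\xi)e^{-P^3\xi^2}\,\psi(s\xi)+O(e^{-\delta P}).$$
The factor in front of $\psi$ has modulus at most one and tends to one at $\xi=\eta/s$. This proves Eq. (10).

## Appendix E: The transition at $\theta=1$

Let $\varepsilon=1-\theta^{-2}\downarrow0$. The line density of $\Gamma$ is $1-\varepsilon$ for $|u|<1$, and at least $\frac14-\varepsilon$ for $|u|\ge2$. At $|u|=1+w$ with $0<w<1$, it increases with $w$ and lies between $2w-3w^2-\varepsilon$ and $2w-\varepsilon$.

For $\ell>0$ and $v>0$ define
$$E_\ell(z)=\pi\operatorname{Im}\big[z^2-\tfrac32\ell z-z^2(1-\ell/z)^{3/2}\big],$$
and extend it continuously and evenly in $v$. This is the Poisson integral of the function $\pi u^{1/2}(\ell-u)^{3/2}$ on $(0,\ell)$, which has mass $\pi^2\ell^3/16$. On $(0,\ell)$ its line density is $\omega_\ell(u)=2u-\frac32\ell$. Elsewhere it is $\pi^{-2}\int E_\ell(\tau)(u-\tau)^{-2}d\tau>0$. Consequently,
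$$\omega_\ell(u)\le\min(2u-\tfrac32\ell,\tfrac12\ell)\quad(u>0),\qquad \omega_\ell(u)\le\ell^{3/2}|u|^{-1/2}\quad(u<0),$$
and $\omega_\ell(u)\sim\ell^3/(16u^2)$ as $\ell\to0$, uniformly for $u\le-1/2$.

*Upper bound for $h$.* Take $\ell=2\varepsilon/3$ and $E(z)=E_\ell(z-1)+E_\ell(-z-1)$. On $J=\{1<|u|<1+\ell\}$, the line density of $E$ is at least that of $\Gamma$. So $h-\Gamma+E$ is subharmonic outside $\mathbb R\setminus J$. It is bounded above, and it is nonpositive on $\mathbb R\setminus J$. The maximum principle gives $h\le\Gamma-E$.

*Lower bound for $h$.* Take $\ell=\frac23(\varepsilon+\varepsilon^{3/2})$. Let $\tilde E$ be the average of $E_\ell(z-1+\tau)+E_\ell(-z-1+\tau)$ over $0\le\tau\le\varepsilon^2$. For $|u|<1$ its line density is at most $C\sqrt\varepsilon$. At $|u|=1+w$ with $w>0$ it is at most
$$\min\big(2w+2\varepsilon^2-\varepsilon-\varepsilon^{3/2},\ \ell/2\big)+C\varepsilon^3 .$$
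We use the first entry for $w\le\varepsilon$ and the second for $w\ge\varepsilon$. For small $\varepsilon$, the line density of $\tilde E$ is then everywhere at most that of $\Gamma$. Thus $\Gamma-\tilde E$ is a subharmonic minorant of $\Gamma$, and $h\ge\Gamma-\tilde E$.

At $u=0$, both $E$ and $\tilde E$ have line density $(1+o(1))\ell^3/8\sim\varepsilon^3/27$. Comparing normal derivatives at zero with Eq. (9) gives
$$1-\kappa\sim\varepsilon^3/27\sim\tfrac8{27}(\theta-1)^3 .$$
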